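# REPAIRING NONLINEAR MODEL MERGES GLOBALLY: ERROR ORDERS OF GELU NETWORKS AT EVERY WIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A merge that cannot be repaired near the base model might still be repairable far away, or with more neurons. We settle this question for nondegenerate two-layer exact-GELU networks. For any number of tasks and any width, the best error over all weights and biases is either zero or of exact order $\varepsilon^\gamma$ in the update scale. The exponent is rational and is obtained by allocating width among independent one-neuron problems. For two tasks we compute it in every case, including a fourth-order regime that is absent at the original width. For $T$ generic tasks in dimension greater than $T$, the error stays quadratic from the base width $m$ through width $(T+1)m-1$, and then vanishes. Special families of tasks realize every even order, as well as the fractional order $7/2$. We also determine the global error under adapter rank budgets. Three of the four known local regimes persist, but permutation symmetry can turn the first-order rank obstruction into any integer order. The main tool separates clusters of neurons without any bound on their parameters.

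## 1 INTRODUCTION

Merging by task arithmetic adds the weight updates of several fine-tuned models (Ilharco et al., 2023), often stored as low-rank adapters (Hu et al., 2022). In a nonlinear network the result differs from the sum of the functional changes. For a base $\theta_0$ and directions $a_1,\dots,a_T$, with $T\ge2$, that sum is

$$g_\varepsilon=\sum_{t=1}^T f_{\theta_0+\varepsilon a_t}-(T-1)f_{\theta_0}.\tag{1}$$

Anonymous (2026, Theorem 1) classified the best approximation of $g_\varepsilon$ by a two-layer GELU network. The error has order $\varepsilon$, $\varepsilon^2$ or $\varepsilon^3$, or is zero. That theorem treats two tasks, freezes the biases, keeps the base width, and confines the repair to a small ball around $\theta_0$. The same paper finds the width needed for exact representation but does not treat approximation at larger widths.

Failure of exact representation gives no approximation lower bound. Sets of networks of fixed width are generally not closed, and close functions need not have close parameters (Petersen et al., 2021). Neurons may collide, escape to infinity, or cancel with unbounded readouts. We therefore ask: *what is the best error order at each width when all these possibilities are allowed?*

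Theorem 1 reduces the question to individual neurons for every $T$ and answers it explicitly for $T=2$. Theorem 6 removes locality from the rank-constrained problem. Theorem 7 shows which new orders appear with more tasks.

**Relation to existing approaches.** Learned corrections (Kim and Wang, 2026) and partial fusion into wider networks (Morelli and Eckstein, 2026) are practical forms of repair. On the theoretical side, Bioli et al. (2026) prove that shallow tanh networks converging to an irreducible network of the same width have bounded parameters. Their proof also expands clusters and eliminates degenerate neurons. Grohs and Trödler (2026) prove stable sampling on compact sets of regular tanh parameters. Our problem requires sharp rates, surplus neurons and unbounded parameters at once.

Several of our tools are borrowed. Differential operators isolate Gaussian clusters in Liu and Moitra (2020; 2021). Hankel minors bound the error of replacing a spike train by fewer spikes in Goldman and Yomdin (2018). Gauss quadrature is used for moment matching by Wu and Yang (2018). Signed neuron splitting is due to Wu et al. (2020), and low-rank derivative tensors of networks are used by Janzamin et al. (2015).

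## 2 SETTING AND THE COMPLETE GLOBAL CLASSIFICATION

Let $\sigma(z)=z\Phi(z)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. Put $\tilde x=(x,1)$ for $x\in\mathbb R^d$. The base network is

$$f_{\theta_0}(x)=\sum_{i=1}^m v_i\,\sigma(\xi_i^\top\tilde x),\qquad \xi_i=(w_i,\beta_i)\in\mathbb R^{d+1},\quad v_i\in\mathbb R^k.$$

Task $t$ moves $\xi_i$ in direction $p_{it}\in\mathbb R^{d+1}$ and $v_i$ in direction $q_{it}\in\mathbb R^k$. In particular, tasks may change biases.

**Assumption 1** (Nondegenerate base and input law). All $w_i$ and $v_i$ are nonzero, and $\xi_i\ne\pm\xi_j$ for $i\ne j$. The input law $\mu$ is not singular with respect to Lebesgue measure, and $\mathbb E_\mu\|x\|^8<\infty$. We set $\mathcal H=L^2(\mu;\mathbb R^k)$.

Define

$$E_n(\varepsilon)=\inf_{\xi'_j\in\mathbb R^{d+1},\ v'_j\in\mathbb R^k}\Big\|\sum_{j=1}^n v'_j\,\sigma(\xi_j'^{\top}\tilde x)-g_\varepsilon\Big\|_{\mathcal H}.\tag{2}$$

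Our lower bounds on $E_n$ also hold if the competitor has a free affine output branch. Our upper bounds do not use one.

Neuron $i$ contributes to $g_\varepsilon$ through the vector-valued measure of displacements

$$\nu_{i,\varepsilon}=\sum_{t=1}^T(v_i+\varepsilon q_{it})\,\delta_{\varepsilon p_{it}}-(T-1)v_i\,\delta_0.\tag{3}$$

Let $k_i\in\{1,\dots,T+1\}$ be its number of atoms for small $\varepsilon>0$. We use the convention $\varepsilon^\infty=0$.

**Theorem 1** (Global error-order classification). *Let Assumption 1 hold and fix the task directions.*

*(a) Suppose that $\mu$ has finite moments of all orders. There are exponents $\gamma_i(r)\in\mathbb Q_{\ge0}\cup\{\infty\}$, $r=0,1,\dots$, such that for every $n$, as $\varepsilon\downarrow0$,*

$$E_n(\varepsilon)=\Theta\big(\varepsilon^{\Gamma(n)}\big),\qquad \Gamma(n)=\max_{n_1+\dots+n_m\le n}\ \min_i\gamma_i(n_i).\tag{4}$$

*The exponent $\gamma_i(r)$ depends only on $r$, neuron $i$ and its updates. It is infinite exactly when $r\ge k_i$.*

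*(b) For $T=2$, formula (4) holds under Assumption 1 alone. Here $\gamma_i(0)=0$, $\gamma_i(r)=\infty$ for $r\ge3$, and the other exponents are those of Table 1.*

**Table 1:** All neuron types for two tasks, up to exchanging the tasks. The index $i$ is omitted.

| Type | Condition | $\gamma(1)$ | $\gamma(2)$ |
|---|---|---|---|
| I | $p_1=p_2=0$; or $p_2=0$ and $q_2=0$ | $\infty$ | $\infty$ |
| II | $p_1\ne0$, $p_2=0$, $0\ne q_2\in\operatorname{span}v$ | 3 | $\infty$ |
| III | $p_1\ne0$, $p_2=0$, $q_2\notin\operatorname{span}v$; or $p_1=p_2\ne0$ | 2 | $\infty$ |
| IV | $p_2=\lambda p_1\ne0$, $\lambda\ne1$, $q_2-\lambda q_1\in\operatorname{span}v$ | 2 | 4 |
| V | $p_2=\lambda p_1\ne0$, $\lambda\ne1$, $q_2-\lambda q_1\notin\operatorname{span}v$ | 2 | 3 |
| VI | $p_1,p_2$ linearly independent | 2 | 2 |

To read off the result for two tasks, let $m_{\rm X}$ count the neurons of type X and set

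$$N_3=m+m_{\rm III}+m_{\rm IV}+m_{\rm V}+2m_{\rm VI},\qquad N_4=N_3+m_{\rm II}+m_{\rm V},\qquad N_\infty=N_4+m_{\rm IV}.$$

Then

$$E_n(\varepsilon)=\begin{cases}\Theta(1),&n<m,\\ \Theta(\varepsilon^2),&m\le n<N_3,\\ \Theta(\varepsilon^3),&N_3\le n<N_4,\\ \Theta(\varepsilon^4),&N_4\le n<N_\infty,\\ 0,&n\ge N_\infty.\end{cases}$$

For tasks that leave the biases fixed, $N_\infty$ is the exact width of Anonymous (2026, Theorem 6). Implied constants may depend on $n$, the base, the directions and $\mu$.

## 3 WHY DISTANT NEURONS DO NOT HELP, AND WHY TWO TASKS STOP AT FOURTH ORDER

### 3.1 Separating one cluster from the rest

Fix a bounded set $\Omega$ of positive Lebesgue measure on which $\mu$ dominates a positive multiple of Lebesgue measure. Call a sequence of functions $(G_h)$ *null* if, for almost every $x\in\Omega$, we have $\partial^\alpha G_h(x)\to0$ for every multi-index $\alpha$.

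**Lemma 2** (Localization). *Let $\xi=(w,\beta)$ with $w\ne0$. Let $F_h^{\rm near}$ and $F_h^{\rm far}$ be GELU networks of bounded width, and let $\ell_h$ be affine. Suppose that the hidden parameters of $F_h^{\rm near}$ tend to $\xi$, while those of $F_h^{\rm far}$ stay a fixed positive distance from $\pm\xi$. If*

$$\|F_h^{\rm near}+F_h^{\rm far}+\ell_h\|_{\mathcal H}\to0,$$

*then $\nabla^2F_h^{\rm near}$ is null along a subsequence.*

The readouts are unrestricted, so the lemma can be applied after dividing by any power of $\varepsilon$. It therefore preserves rates.

**Proof mechanism.** Along a line, each derivative of a network has boundedly many monotone pieces. This transfers smallness from the network to all its derivatives. Each entry of a neuron's Hessian is a polynomial times the exponential of a quadratic, so a first-order operator annihilates it. For one near and one far neuron, the two operators can be scaled to have bounded coefficients and to differ by the identity. Induction on the number of neurons completes the argument (Appendix B).

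Now fix one base neuron and drop its index. For a finitely supported measure $\rho$ on $\mathbb R^{d+1}$, write

$$F_\rho(x)=\int\sigma\big((\xi+y)^\top\tilde x\big)\,d\rho(y).$$

Set $\gamma(r)=\infty$ for $r\ge k_i$. For $r<k_i$, we call a finite number $\gamma$ *the exponent at $r$* if both of the following hold.

- **(U)** There are measures $\rho_\varepsilon$ with at most $r$ atoms and $\|F_{\rho_\varepsilon-\nu_\varepsilon}\|_{\mathcal H}=O(\varepsilon^\gamma)$.
- **(L)** There is no sequence $\varepsilon_h\downarrow0$ and $\rho_h$, with at most $r$ atoms all tending to $0$, for which $\varepsilon_h^{-\gamma}\nabla^2F_{\rho_h-\nu_{\varepsilon_h}}$ is null.

**Proposition 3** (Allocation of width). *If the numbers $\gamma_i(r)$, $r<k_i$, satisfy (U) and (L), then (4) holds.*

*Proof.* For the upper bound, take a maximizing allocation and add the networks supplied by (U). Use $\nu_{i,\varepsilon}$ itself when $n_i\ge k_i$.

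For the lower bound, suppose that $\Gamma(n)<\infty$ and that width-$n$ networks $f_h$ have error $o(\varepsilon_h^{\Gamma(n)})$. Pass to a subsequence on which each hidden parameter either converges to some $\pm\xi_i$ or stays away from all these points. Reverse the neurons converging to $-\xi_i$ using $\sigma(-z)=\sigma(z)-z$. This changes only the affine term.

Let $n_i$ neurons converge to $\xi_i$. Since $\sum_i n_i\le n$, some $i$ has $\gamma_i(n_i)\le\Gamma(n)$. Lemma 2, applied at $\xi_i$ to $\varepsilon_h^{-\Gamma(n)}(f_h-g_{\varepsilon_h})$, contradicts (L). □

Taking $m=1$ shows that the exponent is unique. Appendix C proves that it exists and is rational, which gives Theorem 1(a). The rest of this section gives the constructions behind Table 1. They use the Taylor bound

$$\|F_\tau\|_{\mathcal H}\le C\Big(\max_{|\alpha|\le3}\Big\|\int y^\alpha d\tau\Big\|+\sum_j\|c_j\|\|y_j\|^4\Big),\qquad\tau=\sum_jc_j\delta_{y_j},\tag{5}$$

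which follows from boundedness of $\sigma^{(4)}$ and the eighth moment.

### 3.2 The quadratic obstruction counts missing neurons

For $c\in\mathbb R^k$, put $c^\parallel=v^\top c/\|v\|^2$ and $c^\perp=c-c^\parallel v$. We apply this notation to the weights of measures and to the columns of matrices. Define

$$\bar p=\sum_tp_t,\quad \bar q=\sum_tq_t,\quad A=\sum_tp_tp_t^\top-\bar p\bar p^\top,\quad B=\sum_tq_tp_t^\top-\bar q\bar p^\top.$$

Let $U\subseteq\mathbb R^{d+1}$ be the span of the rows of $A$ and $B^\perp$, and let $u=\dim U$. For two tasks, the condition that $u=0$ at every neuron is the compatibility condition $\mathsf S_2$ of Anonymous (2026). By (5), the direct sum $(v+\varepsilon\bar q)\delta_{\varepsilon\bar p}$ always has error $O(\varepsilon^2)$.

**Lemma 4** (Second-order count). *(a) If $\rho_h$ has at most $r$ atoms and the moments of $\rho_h-\nu_{\varepsilon_h}$ of degree at most two are $o(\varepsilon_h^2)$, then $r\ge1+u$.*

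*(b) Error $O(\varepsilon^3)$ is attainable with $1+u$ atoms.*

*Proof.* (a) Let $Y=(1,y/\varepsilon_h)$. Stack the matrices $\int YY^\top d\rho_h^\parallel$ and $\varepsilon_h^{-1}\int d\rho_h^\perp\,Y^\top$. Every row lies in the span of the values of $Y^\top$ at the atoms, so the rank is at most $r$. The limit is

$$\begin{pmatrix}1&\bar p^\top\\ \bar p&\sum_tp_tp_t^\top\\ \bar q^\perp&\sum_tq_t^\perp p_t^\top\end{pmatrix}.$$

Eliminating the first column leaves $A$ and $B^\perp$, so the limit has rank $1+u$.

(b) Write $A=\sum_l\pm e_le_l^\top$ with independent $e_l\in U$. Start from $\delta_0$. For each $l$, replace one atom $c\delta_y$ by

$$\frac{cs_2}{s_2-s_1}\delta_{y+s_1e_l}-\frac{cs_1}{s_2-s_1}\delta_{y+s_2e_l},\qquad s_1\ne s_2,\quad -cs_1s_2=\pm1.$$

This preserves mass and mean and adds $\pm e_le_l^\top$ to the second moment. The resulting points are affinely independent. Add points of weight zero to obtain an affine basis $y_0,\dots,y_u$ of $U$. The weights satisfy $\sum c_j=1$, $\sum c_jy_j=0$ and $\sum c_jy_jy_j^\top=A$.

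Since the rows of $B^\perp$ lie in $U$, there are $d_j\in\mathbb R^k$ with $\sum d_j=\bar q$ and $\sum d_jy_j^\top=B^\perp$. Write $B-B^\perp=vb^\top$. The measure

$$\sum_{j=0}^u(c_jv+\varepsilon d_j)\,\delta_{\varepsilon(\bar p+y_j)+\varepsilon^2b}$$

matches every moment of $\nu_\varepsilon$ up to $O(\varepsilon^3)$. Apply (5). □

**Proposition 5** (One neuron, any number of tasks). *Under Assumption 1, $\gamma(0)=0$ and*

$$\gamma(1)=\begin{cases}2,&u>0,\\ 3,&u=0\text{ and }k_i>1,\\ \infty,&k_i=1.\end{cases}$$

*The order is attained by $(v+\varepsilon\bar q)\delta_{\varepsilon(1-\kappa\varepsilon)\bar p}$ for a scalar $\kappa$, with $\kappa=0$ in the first and last cases. Also, $\gamma(2)=2$ whenever $u\ge2$.*

The proof is in Appendix D. For two tasks, this atom is the row-rescaling repair of Anonymous (2026, Theorem 3). The proposition gives $E_m=\Theta(\varepsilon^{\Gamma(m)})$ with $\Gamma(m)=\min_i\gamma_i(1)$ for every $T$ under Assumption 1 alone, since any other allocation of $m$ neurons leaves some $n_i=0$.

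In Table 1, $u=0$ for types I–II, $u=1$ for types III–V, and $u=2$ for type VI. Also $k_i=1$ for type I, $k_i=2$ for types II–III, and $k_i=3$ otherwise. Only $\gamma(2)$ for types IV and V remains.

### 3.3 Two neurons in place of three

Let $p_1=p\ne0$ and $p_2=\lambda p$, with $\lambda\notin\{0,1\}$. In the coordinate $y=\varepsilon\zeta p$, the target is

$$\tilde\nu_\varepsilon=(v+\varepsilon q_1)\delta_1+(v+\varepsilon q_2)\delta_\lambda-v\delta_0.$$

Let $\pi_\varepsilon$ be the monic quadratic orthogonal to $1$ and $\zeta$ under $\tilde\nu_\varepsilon^\parallel$. At $\varepsilon=0$, the defining linear system has determinant $-2\lambda\ne0$. Hence $\pi_\varepsilon=\pi_0+O(\varepsilon)$, where

$$\pi_0(\zeta)=\zeta^2-\tfrac12(1+\lambda)\zeta-\tfrac12(1-\lambda)^2.$$

Since $\pi_0(0)<0$, the roots are real and distinct, even though the measure is signed. From $\pi_0(1)=\lambda(1-\lambda)/2$ and $\pi_0(\lambda)=(\lambda-1)/2$ we get

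$$\int\zeta^2\pi_0\,d\tilde\nu_0^\parallel=\tfrac12\lambda(1-\lambda)^2,\qquad \int\pi_0\,d\tilde\nu_\varepsilon^\perp=\tfrac{\varepsilon}{2}(\lambda-1)(q_2-\lambda q_1)^\perp.\tag{6}$$

Let $\rho_\varepsilon^*$ have its two atoms at $\varepsilon\zeta p$, where $\zeta$ runs over the roots of $\pi_\varepsilon$. Choose its vector weights to match the moments of degrees zero and one. Division by $\pi_\varepsilon$ gives the other moments of $\nu_\varepsilon-\rho^*_\varepsilon$.

- In the parallel component they vanish through degree three. The fourth is $\varepsilon^4\big(\tfrac12\lambda(1-\lambda)^2+O(\varepsilon)\big)p^{\otimes4}$.
- In the perpendicular component all weights are $O(\varepsilon)$. The second moment is $\tfrac12\varepsilon^3(\lambda-1)(q_2-\lambda q_1)^\perp\otimes p^{\otimes2}+O(\varepsilon^4)$, and higher moments are $O(\varepsilon^4)$.

By (5), the error is $O(\varepsilon^4)$ for type IV and $O(\varepsilon^3)$ for type V.

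The lower bounds need more than independence of derivative features, because GELU satisfies

$$z\sigma'''+z^2\sigma''+2z\sigma'-2\sigma=0.\tag{7}$$

Once biases can move, (7) is a linear relation among parameter derivatives of order at most three. The heat equation plays a similar role in location–scale Gaussian mixtures (Ho and Nguyen, 2015). Appendix D shows that two neurons cannot exploit such relations, which completes Theorem 1(b).

## 4 RANK BUDGETS WITHOUT A LOCALITY CONSTRAINT

Write $\theta_0=(W,\beta,V)$. Let $E^{\rm rank}(\varepsilon)$ be the infimum of $\|f_{\theta'}-g_\varepsilon\|_{\mathcal H}$ over all width-$m$ parameters with

$$\operatorname{rank}(W'-W)\le R_W,\qquad\operatorname{rank}(V'-V)\le R_V.$$

There is no affine branch here. Biases may be free or *frozen*. In the frozen case, the tasks leave $\beta$ unchanged and we require $\beta'=\beta$.

Let $\theta_\varepsilon=(W_\varepsilon,\beta_\varepsilon,V_\varepsilon)$ be the repair from Proposition 5, with neurons

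$$\xi_{i,\varepsilon}=\xi_i+\varepsilon(1-\kappa_i\varepsilon)\bar p_i,\qquad v_{i,\varepsilon}=v_i+\varepsilon\bar q_i.$$

A signed permutation matrix $S$ acts by $S\theta=(SW,S\beta,V|S|^\top)$, where $|S|$ is taken entrywise. Let $J(S)$ be the set of neurons whose sign it reverses. Write $s_j$ for the $j$th largest singular value, equal to zero beyond the size of the matrix. Define

$$D_S(\varepsilon)=s_{R_W+1}(SW_\varepsilon-W)+s_{R_V+1}(V_\varepsilon|S|^\top-V)+\Big\|\sum_{i\in J(S)}v_{i,\varepsilon}\xi_{i,\varepsilon}^\top\Big\|.$$

For frozen biases, add $\|S\beta-\beta\|$ to $D_S$.

**Theorem 6** (Global rank classification). *Under Assumption 1, for every $T$ and all budgets,*

$$E^{\rm rank}(\varepsilon)=\Theta\Big(\varepsilon^{\Gamma(m)}+\min_SD_S(\varepsilon)\Big).\tag{8}$$

*The order is a positive integer or infinity. In particular:*

*(a) If both budgets are at least the ranks of the summed updates, the error is $\Theta(\varepsilon^{\Gamma(m)})$, with $\Gamma(m)\in\{2,3,\infty\}$.*

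*(b) If a budget is smaller, the biases are frozen, and the $|\beta_i|$ are distinct and nonzero, the error is $\Theta(\varepsilon)$.*

*(c) For every $m\ge2$, there is a two-task instance whose local error is $\Theta(\varepsilon)$ and whose global error is $\Theta(\varepsilon^m)$, with either bias convention.*

Parts (a) and (b) extend the whole local table of Anonymous (2026) to the entire parameter space when the frozen biases are generic. Part (c) shows that its first row cannot be extended without some such condition. A permutation spends rank on a large move, and can thereby hide a small full-rank update to high order. The proof is in Appendix E.

## 5 MANY TASKS HAVE A RICHER SCALE OF ORDERS

Call neuron $i$ *transversal* if $L_i=\operatorname{span}\{p_{i1},\dots,p_{iT}\}$ meets the plane $\operatorname{span}\{(w_i,0),(0,1)\}$ only in $0$. This holds for generic updates when $T<d$, whether or not they change biases. Let $u_i$ be the dimension defined in Section 3.2.

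**Theorem 7** (Explicit exponents for many tasks). *Assume the hypotheses of Theorem 1(a).*

*(a) A transversal neuron has $\gamma_i(r)=2$ for $1\le r\le u_i$, and $\gamma_i(r)\ge3$ for $r>u_i$. If all neurons are transversal, the least width with error $o(\varepsilon^2)$ is therefore $m+\sum_iu_i$.*

*(b) A transversal neuron with $p_{it}=tp\ne0$ and $q_{it}=0$ has $\gamma_i(T)=2T$.*

*(c) If $d\ge4$, every base neuron admits $T=13$ updates for which $\gamma_i(5)=7/2$.*

Suppose that, for each $i$, the vector $w_i$ and the weight parts of $p_{i1},\dots,p_{iT}$ are linearly independent. This is generic for $T<d$, even among rank-one adapters. With $P_i=(p_{i1},\dots,p_{iT})$, we have $A=P_i(I-\mathbf1\mathbf1^\top)P_i^\top$, so $u_i=T$. Part (a) gives

$$E_n(\varepsilon)=\Theta(\varepsilon^2)\quad\text{for }m\le n<(T+1)m,\qquad E_{(T+1)m}(\varepsilon)=0.$$

Thus plain task arithmetic has the optimal error order until the width suffices to store every expert and the base.

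In part (c), one neuron sits at distance $\sqrt\varepsilon$ from the base neuron, much farther than any expert. This distance balances a third-moment error against a fourth-moment error. Appendix F proves all three parts.

## 6 LIMITATIONS AND CONCLUSION

The results concern one hidden layer, exact GELU and fixed task directions. The global lower bounds use subsequences and do not supply explicit constants. For $T\ge3$ we prove that every exponent exists, but evaluate it only in the cases of Proposition 5 and Theorem 7. Rank budgets are treated at the base width. We report no experiments.

In this setting, distant neurons never improve the unconstrained error order, and extra width helps only through its allocation among the base neurons. For two tasks, six elementary neuron types determine the answer at every width. Under rank constraints, distant parameters can improve the order, and they do so only through signed permutations.

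## REFERENCES

Anonymous. Repairing Nonlinear Model Merges: A Rank–Width Separation for GELU Networks. Submission to ICLR 2027, 2026.

I. Bioli, I. C. Gonnella, C. Marcati, and F. Pichi. Irreducible Shallow tanh Neural Networks Are a Manifold. arXiv:2611.30553, 2026.

G. Goldman and Y. Yomdin. On Algebraic Properties of Low Rank Approximations of Prony Systems. arXiv:1803.09243, 2018.

P. Grohs and M. Trödler. Full Rank and Stable Sampling of tanh Networks. arXiv:2611.25867, 2026.

N. Ho and X. Nguyen. Identifiability and Optimal Rates of Convergence for Parameters of Multiple Types in Finite Mixtures. arXiv:1501.02497, 2015.

E. J. Hu et al. LoRA: Low-Rank Adaptation of Large Language Models. *ICLR*, 2022.

G. Ilharco et al. Editing Models with Task Arithmetic. *ICLR*, 2023.

M. Janzamin, H. Sedghi, and A. Anandkumar. Beating the Perils of Non-Convexity: Guaranteed Training of Neural Networks Using Tensor Methods. arXiv:1506.08473, 2015.

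P. Kergin. A Natural Interpolation of $C^K$ Functions. *Journal of Approximation Theory*, 29:278–293, 1980.

H. S. Kim and R. Wang. HyperFix: Combinatorial Nonlinear Correction for Task Vector Merging. arXiv:2608.11499, 2026.

J. B. Kruskal. Three-Way Arrays: Rank and Uniqueness of Trilinear Decompositions, with Application to Arithmetic Complexity and Statistics. *Linear Algebra and its Applications*, 18:95–138, 1977.

A. Liu and A. Moitra. Settling the Robust Learnability of Mixtures of Gaussians. arXiv:2011.03622, 2020.

A. Liu and A. Moitra. Learning GMMs with Nearly Optimal Robustness Guarantees. arXiv:2104.09665, 2021.

F. Morelli and S. Eckstein. Partial Fusion of Neural Networks: Efficient Tradeoffs Between Ensembles and Weight Aggregation. arXiv:2605.22350, 2026.

P. Petersen, M. Raslan, and F. Voigtlaender. Topological Properties of the Set of Functions Generated by Neural Networks of Fixed Size. *Foundations of Computational Mathematics*, 21:375–444, 2021.

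L. van den Dries. A Generalization of the Tarski–Seidenberg Theorem, and Some Nondefinability Results. *Bulletin of the AMS*, 15:189–193, 1986.

L. van den Dries and C. Miller. Geometric Categories and o-Minimal Structures. *Duke Mathematical Journal*, 84:497–540, 1996.

L. Wu, M. Ye, Q. Lei, J. D. Lee, and Q. Liu. Steepest Descent Neural Architecture Optimization: Escaping Local Optimum with Signed Neural Splitting. arXiv:2003.10392, 2020.

Y. Wu and P. Yang. Optimal Estimation of Gaussian Mixtures via Denoised Method of Moments. arXiv:1807.07237, 2018.

## A NOTATION AND PROOF MAP

For $y\in\mathbb R^{d+1}$, the vector $y^w$ consists of its first $d$ coordinates. We write $z=\xi^\top\tilde x$ for the preactivation of the neuron under study, and $\nu_h=\nu_{\varepsilon_h}$. Polynomials of bounded degree are normed by their coefficients. For $l\ge2$ we have $\sigma^{(l)}=P_l\phi$ with $\deg P_l=l$. In particular,

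$$P_2=2-z^2,\qquad P_3=z^3-4z,\qquad P_4=-z^4+7z^2-4.$$

Appendix B proves Lemma 2. Appendix C proves Theorem 1(a). Appendix D proves Proposition 5 and Theorem 1(b), independently of Appendix C. Appendices E and F prove Theorems 6 and 7.

## B PROOF OF THE LOCALIZATION LEMMA

We may treat one output coordinate at a time. Put $F_h=F_h^{\rm near}+F_h^{\rm far}+\ell_h$. Then $F_h\to0$ in Lebesgue measure on $\Omega$.

**Step 1: $F_h$ is null along a subsequence.** Consider a function of one variable of the form $\sum_{j\le K}R_je^{Q_j}$, with real polynomials satisfying $\deg R_j\le a$ and $\deg Q_j\le2$. It either vanishes identically or has a number of real zeros bounded in terms of $K$ and $a$. To see this, divide by $e^{Q_K}$ and differentiate $a+1$ times. The result has $K-1$ terms with polynomial degrees at most $2a+1$. If it is identically zero, the quotient was a polynomial of degree at most $a$. Otherwise, use induction and Rolle's theorem.

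Let $G=\partial^\alpha F_h$. On any line parallel to the $l$th axis, $\partial_l^2G$ has the form just considered. The line therefore splits into at most $M$ intervals on which $G$ is monotone, with $M$ independent of $h$ and of the line. Consequently, on that line,

$$\int_{\{|G|\le\eta\}}|\partial_lG|\le2M\eta.$$

Markov's inequality and Fubini's theorem give

$$\big|\{x\in\Omega:|\partial_lG|>\sqrt\eta\}\big|\le\big|\{x\in\Omega:|G|>\eta\}\big|+C_\Omega M\sqrt\eta.$$

Convergence to zero in measure thus passes from $\partial^\alpha F_h$ to $\partial_l\partial^\alpha F_h$. By induction it holds for every derivative, and a diagonal subsequence is null.

**Step 2: separation of exponentials.** We prove the following claim.

*Let $I$ and $J$ be disjoint finite sets. For $l\in I\cup J$, let $U_{l,h}=R_{l,h}e^{Q_{l,h}}$, where the $R_{l,h}$ are rational functions of bounded degree and the $Q_{l,h}$ are polynomials of degree at most two. Suppose that $\nabla Q_{i,h}\to\nabla Q_*$ for $i\in I$, and that $\nabla Q_{j,h}$ stays away from $\nabla Q_*$ for $j\in J$. If $\sum_{l\in I\cup J}U_{l,h}$ is null, then $\Sigma_h=\sum_{i\in I}U_{i,h}$ is null along a subsequence.*

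We induct on $|I|+|J|$, suppress $h$, and pass to subsequences freely. The claim is immediate if $I$ or $J$ is empty. A term that vanishes identically for infinitely many $h$ can be discarded, so assume all terms are nonzero.

Choose $i\in I$, $j\in J$, and a coordinate derivative $\partial$ such that $\|\partial(Q_i-Q_j)\|$ stays away from zero. For $l=i,j$, set

$$\lambda_l=\frac{\partial U_l}{U_l}=\partial Q_l+\frac{\partial R_l}{R_l}.$$

Scale the numerator and denominator of $R_l$ to have norm one. This leaves $\partial R_l/R_l$ unchanged, and both scaled polynomials have nonzero subsequential limits. Hence $\partial R_l/R_l$ converges, with all derivatives and off a null set, to $\partial\bar R_l/\bar R_l$ for a nonzero rational function $\bar R_l$. In particular, each derivative of $\lambda_i$ is bounded in $h$ at almost every point.

The same is true of $\varkappa=1/(\lambda_i-\lambda_j)$. There are two cases.

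- If $\|\partial(Q_i-Q_j)\|\to\infty$, then $\lambda_i-\lambda_j$ divided by this norm converges to a nonzero polynomial, with all derivatives and off a null set.
- Otherwise, $\partial(Q_i-Q_j)$ converges to a nonzero polynomial $P$. Then $\lambda_i-\lambda_j$ converges to $P+\partial\bar R/\bar R$, where $\bar R=\bar R_i/\bar R_j$. Along a generic line in the direction of $\partial$, the logarithmic derivative tends to zero at infinity and $P$ does not. The limit is therefore a nonzero rational function.

It follows that the operators

$$\mathcal L_i=\varkappa(\partial-\lambda_i),\qquad\mathcal L_j=\varkappa(\partial-\lambda_j)=\mathcal L_i+1$$

both preserve null sequences. Each maps every $U_l$ to a rational multiple of $e^{Q_l}$ of bounded degree, and each annihilates one term. Applying the induction hypothesis twice shows that $\mathcal L_i\Sigma$ and $\mathcal L_j\Sigma$ are null along a common subsequence. Their difference is $\Sigma$, which proves the claim.

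**Step 3: application to the Hessian.** A neuron with hidden parameter $\xi'=(w',\beta')$ contributes a polynomial times $e^Q$ to each Hessian entry, where $Q=-(\xi'^\top\tilde x)^2/2$. Up to sign, the coefficients of $\nabla Q$ are $(w'w'^\top,\beta'w')$. Since $w\ne0$, these approach $(ww^\top,\beta w)$ exactly when $\xi'$ approaches $\{\pm\xi\}$. The affine term has zero Hessian. Steps 1 and 2, applied to each entry, prove Lemma 2. □

## C EXISTENCE AND RATIONALITY OF THE EXPONENTS

We use three standard facts about globally subanalytic sets and functions, called *definable* below (van den Dries, 1986; van den Dries and Miller, 1996).

1. The class contains polynomials and restrictions of analytic functions to compact boxes, and is closed under first-order definitions.
2. A definable family of nonempty sets has a definable selection.
3. A definable real function on $(0,\varepsilon_0)$ has a convergent Puiseux expansion at $0$, with finitely many negative powers.

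Fix a neuron and $r<k_i$. Let $\rho$ range over measures with at most $r$ atoms in the ball $\mathbb B=\{y:\|y\|\le\|w\|/2\}$. Take $\varepsilon$ small enough that $\nu_\varepsilon$ has exactly $k_i$ atoms, all in $\mathbb B$. Put $\Delta=F_{\rho-\nu_\varepsilon}$. It is a sum of $K=r+T+1$ neurons, with readouts $c_j$, displacements $y_j$ and preactivations $z_j$.

**Finitely many derivatives suffice.** Fix $x\in\mathbb R^d$. For $|\alpha|\ge2$,

$$\partial^\alpha\Delta(x)=\sum_{j=1}^Kc_j\,\phi(z_j)\,M_\alpha(y_j),$$

where $M_\alpha$ is a polynomial. By the Hilbert basis theorem, the vectors $(M_\alpha(y_j))_{j\le K}$ generate a finitely generated module over the polynomial ring in $y_1,\dots,y_K$. Choose $N=N(x)$ so that those with $|\alpha|\le N$ generate it, and set

$$|\Delta|_x=\max_{2\le|\alpha|\le N}\|\partial^\alpha\Delta(x)\|.$$

Polynomials are bounded on $\mathbb B^K$, so

$$\|\partial^\alpha\Delta(x)\|\le C_{\alpha,x}\,|\Delta|_x\qquad\text{for all }|\alpha|\ge2.\tag{9}$$

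**Orders along arcs.** Consider an arc on which $\varepsilon$ and the atom positions are analytic in $s$ at $0$, and the weights are meromorphic. If $\Delta_s$ is not identically zero, write

$$\Delta_s=s^l\Delta^{[l]}+s^{l+1}\Delta^{[l+1]}+\cdots,\qquad\Delta^{[l]}\not\equiv0.$$

The leading coefficient is a finite sum of polynomials times derivatives of $\sigma$ evaluated at $(\xi+y)^\top\tilde x$, with $y\in\mathbb B$. Since $(w+y^w)^\top w>0$, it tends to zero along every ray in direction $-w$. It is therefore not affine. By analyticity, at each $x$ it has a nonzero derivative of order at least two. Together with (9), this gives the first estimate in

$$|\Delta_s|_x=\Theta(s^l)\ \text{ for every }x,\qquad\|\Delta_s\|_{\mathcal H}=O(s^l).\tag{10}$$

For the second, multiply by a power of $s$ to clear the poles. Every $s$-derivative is then bounded by a polynomial in $\|x\|$, uniformly for small $s$. Taylor's theorem and the moment hypothesis give the bound.

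**The infimum is positive.** Define $e_x(\varepsilon)=\inf_\rho|\Delta|_x$. This is a bounded definable function. Suppose that $e_x(\varepsilon)=0$ at some fixed small $\varepsilon$. Definable selection and a Puiseux reparametrization give an arc, with $\varepsilon$ constant, along which $|\Delta_s|_x\to0$. By (10), $\|\Delta_s\|_{\mathcal H}\to0$.

The $r$ atoms of $\rho$ have limits, and these miss some atom $y_*$ of $\nu_\varepsilon$ because $r<k_i$. No point of $\xi+\mathbb B$ is close to $-(\xi+y_*)$. Lemma 2 at $\xi+y_*$ would then force the Hessian of a fixed nonzero neuron to vanish almost everywhere on $\Omega$. This is impossible.

**Conclusion.** We now have $e_x(\varepsilon)=\Theta(\varepsilon^{\gamma_x})$ with $\gamma_x\in\mathbb Q_{\ge0}$. Select $\rho_\varepsilon$ definably with $|\Delta|_x\le2e_x(\varepsilon)$. After substituting $\varepsilon=s^b$ for a suitable positive integer $b$, this is an arc, and $l/b=\gamma_x$. By (10), $\gamma_{x'}\ge\gamma_x$ for every $x'$. Hence $\gamma_x=\gamma$ is independent of $x$, and its definition does not involve $\mu$.

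The second estimate in (10) gives (U). A sequence violating (L) would give $e_x(\varepsilon_h)=o(\varepsilon_h^\gamma)$ at some $x$, a contradiction. Proposition 3 now proves Theorem 1(a). □

## D PROOF OF THE EXPLICIT LOWER BOUNDS

### D.1 Limits of colliding atoms

Let $\Lambda$ be a finite linear combination of derivatives at $y=0$. Its moments are the numbers $\Lambda(y^\alpha)$. Applying it to $\sigma((\xi+y)^\top\tilde x)$ gives

$$F_\Lambda=\sum_lH_l(x)\,\sigma^{(l)}(z),\qquad H_l(x)=\frac1{l!}\Lambda\big((y^\top\tilde x)^l\big).$$

Here $\deg H_l\le l$, and the polynomials $H_l$ determine $\Lambda$. Call $\Lambda$ *simple* if it has order at most three and $H_3$ is a multiple, possibly zero, of the cube of an affine function.

**Lemma 8.** *Let $\tau_h$ be scalar measures with at most $K$ atoms, all tending to $0$.*

*(a) If their moments of degree less than $K$ converge, then $\int\psi\,d\tau_h\to\Lambda(\psi)$ for every $\psi$ smooth near $0$, where $\Lambda$ has order less than $K$. If $K\le4$, then $\Lambda$ is simple.*

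*(b) For any $\Lambda$, if $F_\Lambda$ is affine, then*

$$H_1=-H_0z,\qquad-H_0z^2+\sum_{l\ge2}H_lP_l(z)=0.\tag{11}$$

*If $\Lambda$ is also simple, then $\Lambda=0$.*

*(c) Let $K\le4$. If $\nabla^2F_{\tau_h}(x)$ is bounded for almost every $x\in\Omega$, then each moment of $\tau_h$ is bounded. If it tends to zero for almost every $x\in\Omega$, then each moment tends to zero.*

*Proof.* (a) We use interpolation in the manner of Kergin (1980). Take $K$ points in a ball of radius at most one about $0$. Some polynomial of degree less than $K$ agrees with $\psi$ at these points and has coefficients at most $C_{K,d}\|\psi\|_{C^{K-1}}$, with the norm taken on that ball. To prove this, write

$$\psi(y)=\psi(y_1)+\sum_l(y-y_1)_l\int_0^1\partial_l\psi\big(y_1+s(y-y_1)\big)\,ds,$$

and interpolate each integral at the other $K-1$ points by induction.

Apply this to $\psi$ minus its Taylor polynomial of degree $K-1$. The $C^{K-1}$ norm of this remainder tends to zero on shrinking balls. Since the low moments of $\tau_h$ are bounded, the remainder has integral $o(1)$. This proves convergence.

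The bilinear form $(P,P')\mapsto\Lambda(PP')$ on polynomials is a limit of forms of rank at most $K$, so it has rank at most $K$. Let $K\le4$, and suppose the third-moment tensor of $\Lambda$ has rank $j\ge1$ as a pairing of linear and quadratic forms. Group the monomials by degrees $0,1,2,3$. The matrix of the bilinear form is block anti-triangular, with antidiagonal blocks of ranks $1,j,j,1$. Thus $2+2j\le4$ and $j=1$. A symmetric tensor with this rank is a multiple of a cube.

(b) We have

$$F_\Lambda=(H_0z+H_1)\Phi(z)+\Big(zH_1+\sum_{l\ge2}H_lP_l(z)\Big)\phi(z).$$

This tends to zero along every ray in direction $-w$. If it is affine, it is therefore zero. Rays in direction $w$ then show that the affine function $H_0z+H_1$ is zero, and (11) follows.

Now let $\Lambda$ be simple. If $H_3$ were nonconstant, $H_3P_3$ would have degree six, while the other terms in the second identity have degree at most four. So $H_3$ is a constant $c$. On the hyperplanes $z=\pm\sqrt2$, the identity reads $-2H_0\mp2\sqrt2\,c=0$. Hence $H_0=c=0$, and then $H_1=H_2=0$.

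(c) Suppose the largest absolute moment of degree less than $K$ is unbounded. Divide by it and pass to a subsequence. Part (a) gives a nonzero simple limit $\Lambda$ with $\nabla^2F_\Lambda=0$ almost everywhere on $\Omega$. By analyticity $F_\Lambda$ is affine, contradicting (b). Thus every subsequence has a further subsequence converging as in (a). Under the second hypothesis, (b) shows that every such limit is zero. □

**Comparison with an explicit approximant.** Suppose that $\rho^*_\varepsilon$ has at most two atoms, tending to $0$, and that $\varepsilon^{-\gamma}(\rho_\varepsilon^*-\nu_\varepsilon)\to\Lambda^*$ on smooth functions. Suppose also that $\rho_h$ violates (L) with $r\le2$. Then $\varepsilon_h^{-\gamma}(\rho_h-\rho^*_{\varepsilon_h})$ has at most four atoms, and its network has a bounded Hessian at almost every point of $\Omega$. By Lemma 8, along a subsequence,

$$\varepsilon_h^{-\gamma}(\rho_h-\nu_h)\to\Lambda=\Lambda^*+\Lambda',\qquad F_\Lambda\text{ is affine}.\tag{12}$$

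Every scalar component of $\Lambda'$ is simple. If $\rho_h$ and $\rho_\varepsilon^*$ each have one atom, $\Lambda'$ has order at most one.

### D.2 Proof of Proposition 5

For $r=0$, the function $F_{\nu_\varepsilon}$ tends to $v\sigma(z)$, whose Hessian is nonzero almost everywhere. Thus $\gamma(0)=0$. If $k_i=1$, the mass and first moment of $\nu_\varepsilon$ show that it equals the direct sum.

**The case $r\in\{1,2\}$ and $u\ge r$.** The direct sum gives (U) with $\gamma=2$. Use it in (12). Its limit $\Lambda^*$ has order at most two, so $\Lambda$ is simple in each component and hence zero. All moments of $\rho_h-\nu_h$ are then $o(\varepsilon_h^2)$. This contradicts Lemma 4(a).

**The case $u=0$ and $k_i>1$.** Here $\sum_tp_tp_t^\top=\bar p\bar p^\top$. If $\bar p=0$, then all $p_t$ vanish and $k_i=1$. So $\bar p\ne0$, and $p_t=\lambda_t\bar p$ with $\sum\lambda_t=\sum\lambda_t^2=1$. The condition $B^\perp=0$ defines a scalar $\kappa$ by

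$$\sum_t(1-\lambda_t)q_t=\kappa v.$$

Take $\rho_\varepsilon^*=(v+\varepsilon\bar q)\delta_{\varepsilon(1-\kappa\varepsilon)\bar p}$. Its mass equals that of $\nu_\varepsilon$. The moments of $\varepsilon^{-3}(\rho_\varepsilon^*-\nu_\varepsilon)$ of degrees one, two and three converge to

$$-\kappa\bar q\otimes\bar p,\qquad\Big(\sum_t(1-\lambda_t^2)q_t-2\kappa v\Big)\otimes\bar p^{\otimes2},\qquad\Big(1-\sum_t\lambda_t^3\Big)v\otimes\bar p^{\otimes3},$$

and its higher moments tend to zero. This gives (U) with $\gamma=3$.

If (L) fails, then $\Lambda$ in (12) is simple in each component and hence zero. Since $\Lambda'$ has order at most one, the last two displayed moments vanish. Thus $\sum\lambda_t^2(1-\lambda_t)=0$. Because $|\lambda_t|\le1$, one $\lambda_t$ equals one and the others are zero. The second moment is then $-\kappa v\otimes\bar p^{\otimes2}$, so $\kappa=0$. But the weight of $\nu_\varepsilon$ at $0$ is $\varepsilon\kappa v$, which gives $k_i=1$, a contradiction. □

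### D.3 Types IV and V

Use the quadrature $\rho^*_\varepsilon$ of Section 3.3 in (12). Choose a linear form $a$ with $a(p)=1$, and put $\zeta=a(y)/\varepsilon_h$.

**Type V, with $\gamma=3$.** The limit $\Lambda^*$ has order two, so $\Lambda=0$ by Lemma 8(b). Therefore

$$\int\zeta^l\,d(\rho_h-\nu_h)=o(\varepsilon_h^{3-l}).$$

Let $\hat\pi_h$ be a monic quadratic in $\zeta$ that vanishes at the atoms of $\rho_h$. It is orthogonal to $1$ and $\zeta$ under $\rho_h^\parallel$. The parallel moments converge through degree three, and the limiting linear system is invertible. Hence $\hat\pi_h\to\pi_0$. By (6),

$$0=\varepsilon_h^{-1}\int\hat\pi_h\,d\rho_h^\perp\longrightarrow\tfrac12(\lambda-1)(q_2-\lambda q_1)^\perp\ne0,$$

a contradiction.

**Type IV, with $\gamma=4$.** Take the parallel component of (12). Its polynomial $H_4$ is a nonzero multiple of $(p^\top\tilde x)^4$. Its $H_3$ is a multiple of a cube, and $H_l=0$ for $l>4$.

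If $p^w\ne0$, then $H_4P_4$ has degree eight, and all other terms of (11) have degree at most six. This is impossible.

If $p^w=0$, then $H_4P_4$ has degree four. As in Lemma 8(b), $H_3$ must be constant. Let $b$ be any linear form in $y^w$. It vanishes on the support of $\nu_h$, and all moments of $\rho_h-\nu_h$ are $O(\varepsilon_h^4)$. The Gram matrix of $1,\zeta,b/\varepsilon_h^2$ under $\rho_h^\parallel$ therefore tends to

$$\begin{pmatrix}1&1+\lambda&0\\1+\lambda&1+\lambda^2&0\\0&0&\Lambda(b^2)\end{pmatrix}.$$

It has rank at most two, so $-2\lambda\,\Lambda(b^2)=0$. Since $b$ was arbitrary, $\deg H_2\le1$. Now $H_4P_4$ is the only term of degree four in (11), which is again impossible.

This establishes every entry of Table 1. Proposition 3 gives Theorem 1(b). □

## E PROOF OF THE GLOBAL RANK CLASSIFICATION

Let $b(\varepsilon)$ be the expression inside $\Theta$ in (8). The product of the $l$ largest singular values of a matrix is comparable to its largest absolute $l\times l$ minor. All matrices in $D_S$ are polynomial in $\varepsilon$. Hence $b$ is either identically zero for small $\varepsilon$ or has an integer order. Taking $S=I$ shows that $b=O(\varepsilon)$. We also use the identity

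$$f_{S\theta_\varepsilon}(x)=f_{\theta_\varepsilon}(x)-\sum_{i\in J(S)}v_{i,\varepsilon}\xi_{i,\varepsilon}^\top\tilde x.\tag{13}$$

**Upper bound.** Truncate the singular value decompositions of the two weight updates of $S\theta_\varepsilon$. If the biases are frozen, reset them to $\beta$. The result is feasible and lies within $O(D_S)$ of $S\theta_\varepsilon$. The realization map is Lipschitz into $\mathcal H$ on bounded sets. By (13), the error is $O(\varepsilon^{\Gamma(m)}+D_S)$.

**Lower bound.** Assume $b>0$, and suppose that feasible parameters $\theta_h$ have error $o(b_h)$, where $b_h=b(\varepsilon_h)$. Since $E_m=\Theta(\varepsilon^{\Gamma(m)})$, we get $\varepsilon_h^{\Gamma(m)}=o(b_h)$. Therefore

$$\|f_{\theta_h}-f_{\theta_{\varepsilon_h}}\|_{\mathcal H}=o(b_h).\tag{14}$$

Pass to a subsequence as in Proposition 3. By Lemma 2, each pair $\pm\xi_i$ attracts at least one neuron of $\theta_h$, and hence exactly one. So, for a fixed $S$, the hidden parameters of $S^{-1}\theta_h$ converge to those of $\theta_0$.

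Divide (14) by $b_h$ and apply Lemmas 2 and 8(c) at each $\xi_i$. The corresponding two-atom differences have mass and first moment $o(b_h)$. Since $v_i\ne0$, both the readouts and the positions differ by $o(b_h)$. Thus $\theta_h-S\theta_{\varepsilon_h}=o(b_h)$.

Feasibility now makes the singular-value and bias terms of $D_S$ equal to $o(b_h)$. By (13) and (14), the remaining term is also $o(b_h)$, because the $\mathcal H$ norm is a norm on affine functions. This contradicts $b_h\le\varepsilon_h^{\Gamma(m)}+D_S(\varepsilon_h)$ and proves (8).

**Parts (a) and (b).** The matrix $W_\varepsilon-W$ is $\varepsilon$ times a row rescaling of the summed update, with factors $1-\kappa_i\varepsilon$. Hence $D_I=0$ in (a) and $D_I=\Theta(\varepsilon)$ in (b). In (b), every $S\ne I$ has $S\beta\ne\beta$, so $D_S$ is bounded away from zero.

**Part (c).** Take $d=m$, $k=1$, $W=I$, $\beta=0$ and $V=\mathbf1^\top$, with budgets $R_W=m-1$ and $R_V=0$. Let $C$ be the permutation matrix of an $m$-cycle, so $C-I$ has rank $m-1$. Choose a nilpotent matrix $Z$ with the same kernel as $C-I$. Then $C-I=XZ$ for an invertible $X$. Put $P=C^{-1}X$.

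Assign each row of $P$ to one of the two tasks, and leave readouts and biases unchanged. Then every $k_i=1$, so $\Gamma(m)=\infty$ and $W_\varepsilon=I+\varepsilon P$. Since $\operatorname{rank}P=m>R_W$, the local error is $\Theta(\varepsilon)$. Indeed, in a small ball around $\theta_0$ only $S=I$ occurs in the argument above.

Globally,

$$CW_\varepsilon-W=X(Z+\varepsilon I).$$

Its determinant is $\varepsilon^m\det X$, and $m-1$ of its singular values stay away from zero. The other terms of $D_C$ vanish, so $D_C=\Theta(\varepsilon^m)$. For every $S$, the polynomial $\det(S-I+\varepsilon SP)$ has degree exactly $m$, which gives $D_S\ge c\varepsilon^m$. Formula (8) completes the proof. □

## F PROOFS FOR MANY TASKS

### F.1 Transversality reduces the problem to moments

**Lemma 9.** *Suppose that a transversal neuron admits a sequence violating (L) at $(r,\gamma)$. Then there are measures $\hat\rho_h$ on $L=\operatorname{span}\{p_t\}$, with at most $r$ atoms, such that every moment of $\hat\rho_h-\nu_h$ is $o(\varepsilon_h^\gamma)$.*

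*Proof.* Put $\tau_h=\rho_h-\nu_h$ and $K=r+T+1$. Choose $x\in\Omega$ with $\nabla^KF_{\tau_h}(x)=o(\varepsilon_h^\gamma)$ and $\sigma^{(K)}(\xi^\top\tilde x)\ne0$. By transversality, there are linear maps $a:\mathbb R^d\to\mathbb R$ and $b:\mathbb R^d\to L$ with

$$a(w)=1,\quad b(w)=0,\qquad a(p^w)=0,\quad b(p^w)=p\quad\text{for }p\in L.$$

Near $y=0$, define

$$\omega(y)=\sigma^{(K)}\big((\xi+y)^\top\tilde x\big)\,a(w+y^w)^K,\qquad\chi(y)=\frac{b(y^w)}{a(w+y^w)}.$$

Then $\omega(0)\ne0$, and $\chi$ is the identity on $L$. Contract the tensor

$$\nabla^KF_{\tau_h}(x)=\int\sigma^{(K)}\big((\xi+y)^\top\tilde x\big)(w+y^w)^{\otimes K}\,d\tau_h(y)$$

with copies of $a$ and coordinates of $b$. This shows that the pushforward $\chi_*(\omega\tau_h)$ has moments $o(\varepsilon_h^\gamma)$ through degree $K$. It has at most $K$ atoms, all tending to $0$. By Lemma 8(a), its integral against every function smooth near $0$ is $o(\varepsilon_h^\gamma)$. This includes the functions $y^\alpha/\omega(y)$.

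Set $\hat\rho_h=\omega^{-1}\chi_*(\omega\rho_h)$. The same operation fixes $\nu_h$, and the lemma follows. □

Lemmas 9 and 4, with the $O(\varepsilon^2)$ bound for the direct sum, prove Theorem 7(a).

### F.2 Every even order

In the coordinate $y=\varepsilon\zeta p$, the target is $v\sum_{j=0}^Tc_j\delta_j$, where $c_0=1-T$ and $c_j=1$ for $j\ge1$. Define a polynomial $\pi$ of degree at most $T$ by

$$c_j\pi(j)=(-1)^j\binom Tj,\qquad j=0,\dots,T.$$

The finite-difference identity makes $\pi$ orthogonal to all polynomials of degree less than $T$. Its own $T$th difference is, up to sign, $\sum_j\binom Tj^2/c_j>0$. So $\deg\pi=T$.

Since $\pi$ alternates in sign at $1,\dots,T$, it has $T-1$ distinct real roots of odd multiplicity. It therefore has $T$ simple real roots. The interpolatory quadrature at these roots is exact through degree $2T-1$, by division by $\pi$. Taylor's theorem gives (U) with $\gamma=2T$.

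If (L) failed, Lemma 9 would give $T$-atom scalar measures whose $\zeta$-moments through degree $2T$ converge to those of $\sum_jc_j\delta_j$. Their Hankel matrices of size $T+1$ are singular. The limit is nonsingular, because it factors through a Vandermonde matrix with $T+1$ distinct nodes and nonzero weights. This proves Theorem 7(b).

### F.3 The order 7/2

Since $d\ge4$, we can choose a three-dimensional transversal subspace $L$. Identify it with $\mathbb R^3$, with standard basis $e_1,e_2,e_3$. Extend $e=(1,1,1)/\sqrt3$ to an orthonormal basis $e,e',e''$. Let $a>0$ satisfy $6a^2=3\sqrt3-5$. Take all $q_t=0$, and take the thirteen directions

$$e_j,\ 2e_j\quad(j=1,2,3);\qquad2ae,\ -ae,\ -ae;\qquad\pm\sqrt3\,ae',\ \pm\sqrt3\,ae''.$$

We work with parallel components and divide all positions by $\varepsilon$. The target becomes $\tilde\nu=\sum_t\delta_{p_t}-12\delta_0$. Its moments of degrees zero through three are

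$$1,\qquad3\sum_je_j,\qquad3\sqrt3\,I,\qquad9\sum_je_j^{\otimes3}+6a^3e^{\otimes3}.$$

The four-atom measure

$$\rho_0=(1-3\sqrt3)\delta_0+\sqrt3\sum_j\delta_{\sqrt3e_j}$$

has the same moments, except for the term $6a^3e^{\otimes3}$.

**Upper bound.** Let $\eta=\sqrt\varepsilon$ and add the atom $6a^3\eta^3\delta_{e/\eta}$. It supplies the missing third moment and changes the lower moments by $O(\eta)$.

These lower-order changes can be cancelled exactly by an $O(\eta)$ perturbation of $\rho_0$. Indeed, the moments through degree two of a four-atom measure form the matrix $MJM^\top$. Here $M$ has columns $|c_j|^{1/2}(1,y_j)$, and $J$ is the diagonal matrix of signs of the weights. At $\rho_0$ the matrix $M$ is invertible, so $M\mapsto MJM^\top$ is a submersion onto the symmetric matrices.

The remaining third-moment error is $O(\eta)$, and the absolute fourth moment is $O(1/\eta)$. After restoring the scale, (5) bounds the error by

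$$O(\varepsilon^3\eta+\varepsilon^4/\eta)=O(\varepsilon^{7/2}).$$

**Stability of the cubic decomposition.** The cubic form of the target can be written as

$$\mathcal C(X_0,X)=\int(X_0+y^\top X)^3\,d\tilde\nu(y)=\sum_{j=1}^5\ell_j^3.$$

The forms $\ell_1,\dots,\ell_4$ are nonzero multiples of $X_0$ and the three forms $X_0+\sqrt3X_j$, and $\ell_5=6^{1/3}a\,e^\top X$. The first four are independent, and the unique linear relation among all five has no zero coefficient. Any four are therefore independent. This is the configuration of Sylvester's pentahedron.

The map $(\ell_1,\dots,\ell_5)\mapsto\sum\ell_j^3$ is a local diffeomorphism at this point, between spaces of dimension $20$. To check this, choose coordinates with $\ell_j=Y_j$ for $j\le4$ and $\ell_5=\sum b_jY_j$, where every $b_j\ne0$. Suppose that $\sum\ell_j^2g_j=0$ for linear forms $g_j$, and write $g_5=\sum b_js_jY_j$. The squarefree monomials show that every three of $s_1,\dots,s_4$ sum to zero. Thus $g_5=0$. The monomials $Y_j^2Y_l$ are distinct, so the other $g_j$ vanish too.

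We also use the uniqueness theorem of Kruskal (1977). Suppose a three-way tensor is a sum of $R$ rank-one terms. Suppose that, in its three families of factors, every $K_1$, $K_2$ and $K_3$ vectors respectively are independent, with $K_1+K_2+K_3\ge2R+2$. Then its rank is $R$, and the rank-one terms are unique up to order. Here $R=5$ and $K_1=K_2=K_3=4$.

It follows that every cubic within a small distance $\delta$ of $\mathcal C$ has exactly one decomposition into at most five real cubes. Its linear forms lie within $O(\delta)$ of the $\ell_j$.

**Lower bound.** Suppose that (L) fails at $r=5$ and $\gamma=7/2$. Lemma 9 gives rescaled measures with at most five atoms whose moments of degree $l$ differ from those of $\tilde\nu$ by $o(\varepsilon_h^{7/2-l})$. Their cubic forms are $\mathcal C+o(\varepsilon_h^{1/2})$, and their fourth moments are $o(\varepsilon_h^{-1/2})$.

By the stability just proved, four of the atoms converge, with their weights, to those of $\rho_0$. The fifth contributes

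$$(\eta_hX_0+b_h^\top X)^3,\qquad\eta_h=o(\varepsilon_h^{1/2}),\quad b_h\to6^{1/3}ae.$$

Since this term comes from an atom, $\eta_h\ne0$. The atom has weight $\eta_h^3$ and position $b_h/\eta_h$. Its fourth moment in direction $e$ is $(b_h^\top e)^4/\eta_h$, whose absolute value grows faster than $\varepsilon_h^{-1/2}$. The other four atoms contribute $O(1)$. This contradiction proves Theorem 7(c). □
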